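# Root-$m$ Inference with Sparse Synthetic Controls for Many Treated Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic controls are now fitted to panels in which the $m$ treated units and the $n$ donors both outnumber the $T$ pre-treatment periods. Each sparse fit has a bias of order $T^{-1/2}$, which averaging over units does not remove. We show that this bias can be removed to any order when the nonzero weights vary smoothly across treated units. We compute the Average Treatment Effect on the Treated (ATT) at several selection thresholds and extrapolate to threshold zero. If the density of the nonzero weights has smoothness $\alpha$ at the origin, the bias relative to an oracle that knows every unit's donors is $T^{-(\alpha+2)/2}$, up to logarithms. The result needs no lower bound on the weights, no stationarity, and no knowledge of the error distribution. For analytic densities and bounded sparsity, root-$m$ inference needs only $T\gg\log^5(nm)$. For the classical convex estimator, extrapolation in the noise level gives the same rate under known Gaussian errors. For bounded sparsity, we prove matching minimax lower bounds, up to logarithms, for every donor panel satisfying a restricted eigenvalue condition.

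## 1 Introduction

The Synthetic Control method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) imputes the untreated outcome of a treated unit by a weighted combination of donors. It was designed for one treated unit, with convex weights. Regression versions also allow negative weights (Doudchenko and Imbens, 2016; Hollingsworth and Wing, 2020).

Many applications now involve disaggregated data. Shen, Song and Abadie (2025) study stay-at-home orders with $m=2674$ treated counties, $n=438$ donors and $T=147$ months. They cast the problem as a sparse multivariate regression and seek an ATT error that vanishes as $m$ grows. The explicit dependence of their bound on $m$ is the factor $\sqrt{s/m}$, where $s$ counts all nonzero weights. This factor is at least one when every treated unit has a donor.

The obstacle is bias. A weight of size $T^{-1/2}$ cannot be distinguished from zero, and with $n>T$ one cannot simply keep every donor. The resulting errors need not cancel across units, and they dominate the standard error $m^{-1/2}$ once $m\gg T$. We ask when inference at rate $m^{-1/2}$ is nevertheless possible, and make three contributions.

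First, conceptually, we use heterogeneity among treated units to remove the bias. The fit for one unit is a discontinuous function of the selection threshold. Its population average, however, is nearly a polynomial above the noise level. The constant term of that polynomial is the least squares fit on the *true* donors.

Second, theoretically, we prove that extrapolation recovers this oracle to any order that the smoothness permits (Theorem 1). The usual $t$-interval is then valid for $m$ up to nearly $T^{\alpha+2}$, and for $m$ exponential in a power of $T$ in the analytic case (Corollary 1). The post-treatment donor outcomes are arbitrary, so a shock like that of April 2020 is allowed. Theorem 2 treats the classical convex estimator.

Last, we determine the minimax rate up to logarithms (Theorem 3). Without a condition on the weights, the $T^{-1/2}$ bias is unavoidable. Knowing the error distribution does not change the exponent for signed weights, but it does for convex weights.

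## 2 Related Work

**Synthetic Control Methods for Multiple Treated Units.** Existing proposals aggregate the treated units (Robbins et al., 2017), fit them separately (Abadie and L'Hour, 2021), or combine the two objectives (Ben-Michael et al., 2022). Arkhangelsky et al. (2021) add time weights and prove asymptotic normality in a latent factor model. We work in the sparse regression model of Shen et al. (2025), where the donor matrix may have full row rank.

**High-dimensional Linear Regression.** Classical oracle properties (Fan and Li, 2001) fail near small coefficients (Leeb and Pötscher, 2008). Minimax bounds for linear functionals under sparsity are given by Cai and Guo (2017), Collier et al. (2017), and Collier and Dalalyan (2017). Averages of debiased Lasso estimators have a coordinatewise remainder of order $k\log n/T$ at sparsity $k$ (Lee et al., 2017; Battey et al., 2018). Our remainder can be an arbitrarily high power of $1/T$, including for dense functionals.

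**Bias Correction.** Extrapolation underlies the generalized jackknife (Schucany et al., 1971), and Bach (2021) applies it to regularization parameters. Adding noise and then extrapolating is the SIMEX idea of Cook and Stefanski (1994). Panel jackknives (Hahn and Newey, 2004; Dhaene and Jochmans, 2015) expand regular estimators of low-dimensional unit effects. Sparse fits have no such uniform expansion, and ours appears only after integrating over the weights. In this respect the closest idea is the correction of trimming bias by Sasaki and Ura (2022). Our lower bounds combine the modulus of continuity of Donoho (1994) with moment matching (Cai and Low, 2011). Kotekal and Gao (2024) similarly disguise a location shift as sparse effects.

## 3 Problem Setup

Units $1,\dots,m$ are treated in period $T+1$, and $n$ donors are never treated. Let $X\in\mathbb R^{T\times n}$ and $x\in\mathbb R^n$ hold the donor outcomes before treatment and in period $T+1$. Both are held fixed throughout. Let $Y_i\in\mathbb R^T$ hold the pre-treatment outcomes of treated unit $i$. The ATT is
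$$\delta=\frac1m\sum_{i=1}^m\{Y_{i,T+1}(1)-Y_{i,T+1}(0)\}.$$

**Assumption 3.1 (No Anticipation and Consistency).** We observe $Y_{i,T+1}(1)$ for treated units. All other observed outcomes are untreated potential outcomes.

**Assumption 3.2 (Sparse Synthetic Controls).** For each treated unit,
$$Y_i=X\theta_i+\varepsilon_i,\qquad Y_{i,T+1}(0)=x^\top\theta_i+\varepsilon_{i,T+1},$$
and the support $A_i$ of $\theta_i$ has at most $k$ elements.

The supports are unknown and may differ arbitrarily across units. Given imputations $\widehat Y_i$ of $Y_{i,T+1}(0)$, we set $\widehat\delta_i=Y_{i,T+1}(1)-\widehat Y_i$ and $\widehat\delta=m^{-1}\sum_i\widehat\delta_i$. Our benchmark $\widehat\delta^{\rm or}$ uses the infeasible imputations
$$\widehat Y_i^{\rm or}=x_{A_i}^\top(X_{A_i}^\top X_{A_i})^{-1}X_{A_i}^\top Y_i .$$

### 3.1 Notations

Write $\ell=\log(nm)$, with $n,m\ge2$, and $\bar\varepsilon=m^{-1}\sum_i\varepsilon_{i,T+1}$. The Euclidean norm is $\|\cdot\|$. Column $j$ of $X$ is $X_j$, and a set in a subscript selects columns or coordinates. Vectors indexed by a subset of donors are padded with zeros when needed. The constant $C$ is universal in Theorems 1 and 2. Elsewhere $c$ and $C$ may depend on the parameters declared fixed.

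## 4 Methodology

Choose an order $\alpha\ge0$, and put $D=2\max(1,\lceil\alpha\rceil)$ and $q=\min(k,D/2)$. For $d=0,\dots,D$, define
$$t_d=1+(4D^2-1)\frac{1-\cos(\pi d/D)}2,\qquad w_d=\prod_{d'\ne d}\frac{t_{d'}}{t_{d'}-t_d}.$$
By Lemma A.3, every polynomial $P$ of degree at most $D$ satisfies
$$\sum_d w_dP(t_d)=P(0),\qquad\text{and}\qquad\sum_d|w_d|\le3. \tag{1}$$

**Threshold extrapolation.** Given tuning parameters $\lambda_0,\eta,\lambda>0$, proceed as follows for each treated unit.

1. Minimize $\|Y_i-X\theta\|^2/(2T)+\lambda_0\|\theta\|_1$. Keep the donors whose coefficients exceed $3\eta$ in absolute value.
2. Fit least squares on the retained donors. If the smallest absolute coefficient is at most $\tau$, delete that donor and refit. Break ties by index, and repeat until no deletion occurs. Call the result $\widehat\theta_i(\tau)$.
3. Set $\widehat Y_i=\sum_dw_d\,x^\top\widehat\theta_i(t_d\lambda)$.

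One deletion path serves all thresholds, so each unit costs one Lasso and a few small regressions.

To see why this works, consider a unit with one donor. Its oracle coefficient is $v=\theta+z$, where $z$ is noise, and Step 2 returns $v\mathbf 1\{|v|>\tau\}$. If $\theta$ has density $p$ given $z$, the mean deviation from the oracle is
$$-\int_{-\tau}^{\tau}u\,p(u-z)\,du .$$
For smooth $p$ this is nearly a polynomial in $\tau$ with no constant term, whatever the value of $z$. Step 3 removes that polynomial. Irrelevant donors stay excluded, because every threshold used is above the noise level.

**Noise extrapolation.** Convex weights typically have a density that jumps at zero, so they need a different correction. Suppose $\varepsilon_i\sim N(0,\Omega_i)$ with $\Omega_i$ known, and draw an independent copy $\varepsilon_i'$. Compute the classical synthetic control with inflated noise:
$$\widehat\theta_i^{\rm SC}(t)\in\arg\min_{\theta\ge0,\ \mathbf 1^\top\theta=1}\big\|Y_i+\sqrt{t^2-1}\,\varepsilon_i'-X\theta\big\|^2 .$$
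Among several minimizers, take one with the smallest $x^\top\theta$. The imputations $\widehat Y_i^{\rm SC}=\sum_dw_d\,x^\top\widehat\theta_i^{\rm SC}(t_d)$ define $\widehat\delta^{\rm SC}$. The polynomial here is in the standard deviation of the noise, whereas standard SIMEX uses the variance.

## 5 Statistical Guarantees

We impose one condition on the donors and one on the weights.

**Assumption 5.1 (Restricted Eigenvalue).** All columns satisfy $\|X_j\|^2\le T$. For some $\kappa\in(0,1]$, we have $\|Xu\|\ge\kappa\sqrt T\|u\|$ whenever $\|u\|_1\le4\sqrt k\|u\|$.

This is a usual Lasso condition. It allows strong common factors, provided the donors also have idiosyncratic variation (Raskutti et al., 2010).

Let $\mathcal F$ be generated by all pre-treatment errors and all supports.

**Assumption 5.2 (Smooth Heterogeneity).** Given $\mathcal F$, the $\theta_i$ are independent and the following holds for every nonempty $B\subseteq A_i$. The law of $\theta_{i,B}$, restricted to the cube $\|u\|_\infty\le1/L$, has a density $p_B\le L^{|B|}$. Some polynomial $Q_B$ of degree less than $\alpha$, with $Q_B=0$ if $\alpha=0$, satisfies
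$$|p_B(u)-Q_B(u)|\le L^{|B|}(L\|u\|_\infty)^\alpha. \tag{2}$$
In the *signed* version, (2) holds on the whole cube. In the *convex* version, each $\theta_i$ lies in the simplex and (2) is required only for $u\ge0$.

The densities are unknown, may vary across units, and are unrestricted away from zero. For $\alpha=0$ they need only be bounded. If they extend to uniformly bounded analytic functions on a fixed complex neighborhood of zero, Cauchy's estimates give (2) for all $\alpha$ with one $L$. Examples are nondegenerate Gaussian weights on the support and, in the convex version, uniform weights on a face of the simplex. In both examples, on the order of $m/\sqrt T$ units have a donor too weak to detect.

**Theorem 1 (Oracle Property).** *Let Assumptions 3.1, 3.2, 5.1 and the signed version of 5.2 hold. Take*
$$\eta=\frac{\sqrt k\,\lambda_0}{\kappa^2},\qquad \lambda\ge7\eta\Big(\frac{3q}{\kappa}\Big)^{q+1},\qquad r=\frac{4D^2\sqrt{2q}}{\kappa}\lambda,$$
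*and suppose $8kLr\le1$. On the event $\max_i\|X^\top\varepsilon_i\|_\infty/T\le\lambda_0/2$, every treated unit satisfies*
$$\big|\mathbb E(\widehat Y_i-\widehat Y_i^{\rm or}\mid\mathcal F)\big|\le C\sqrt k\|x\|_\infty\, r\,(8kLr)^{\alpha+1},\qquad
\mathbb E\{(\widehat Y_i-\widehat Y_i^{\rm or})^2\mid\mathcal F\}\le Ck\|x\|_\infty^2r^2. \tag{3}$$
*Consequently, on the same event,*
$$\big[\mathbb E\{(\widehat\delta-\widehat\delta^{\rm or})^2\mid\mathcal F\}\big]^{1/2}\le C\sqrt k\|x\|_\infty\, r\,\big\{(8kLr)^{\alpha+1}+m^{-1/2}\big\}. \tag{4}$$

The theorem conditions on the errors, so they may be dependent across both periods and units. Since (3) holds unit by unit, it also covers averages over prespecified subgroups. For the same reason it covers staggered adoption, where each unit has its own $X$ and $x$. For inference we add a sampling assumption.

**Assumption 5.3 (Sampling).** The treated units are independent and identically distributed. Given $\theta_i$, the vector $\xi_i=(\varepsilon_i,\varepsilon_{i,T+1})$ has mean zero and satisfies $\mathbb E(e^{u^\top\xi_i}\mid\theta_i)\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

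**Corollary 1 (Root-$m$ Inference).** *Add Assumption 5.3 to those of Theorem 1. Fix $k,\kappa,L,\sigma$, let $\|x\|_\infty\le1$, and use $\lambda_0=4\sigma\sqrt{\ell/T}$ with the smallest allowed $\lambda$. Let $m\to\infty$, and suppose that either*

*(a) $\alpha$ is fixed and $m(\ell/T)^{\alpha+2}\to0$; or*

*(b) Assumption 5.2 holds at every order with the same $L$, the estimator uses $\alpha=\lceil\log m\rceil$, and $\ell^5/T\to0$.*

*Then*
$$\widehat\delta-\delta=\bar\varepsilon+o_p(m^{-1/2}).$$
*Suppose also that $Y_{i,T+1}(1)-x^\top\theta_i$ has bounded fourth moment and variance bounded away from zero. If $\widehat s^2$ is the sample variance of the $\widehat\delta_i$, then $\sqrt m(\widehat\delta-\mathbb E\delta)/\widehat s\Rightarrow N(0,1)$.*

The error $\bar\varepsilon$ would remain even if all weights were known. Estimating them therefore has no first-order cost. The classical estimator admits a parallel result.

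**Theorem 2 (Convex Weights).** *Let Assumptions 3.1, 3.2, 5.1 and the convex version of 5.2 hold. Let the errors $\varepsilon_i\sim N(0,\Omega_i)$ be independent of each other and of the weights, with known $\Omega_i\preceq\sigma^2I$. Put $r=32D^2\sigma\kappa^{-2}\sqrt{k\ell/T}$. If $8kLr\le1$, then*
$$\big\{\mathbb E(\widehat\delta^{\rm SC}-\delta-\bar\varepsilon)^2\big\}^{1/2}\le C\sqrt k\|x\|_\infty\, r\,\big\{(8kLr)^{\alpha+1}+m^{-1/2}\big\}.$$
*Under the sampling and growth conditions of Corollary 1, its conclusions hold for $\widehat\delta^{\rm SC}$.*

We next show that the exponents cannot be improved. The difficulty depends on how well past donor outcomes reproduce $x$. Define
$$R(\rho)=\frac1{\sqrt m}+\min_{\gamma\in\mathbb R^T}\Big\{\frac{\|\gamma\|}{\sqrt m}+\rho\,\|x-X^\top\gamma\|_\infty\Big\}.$$
For convex weights, replace $x-X^\top\gamma$ by $x-X^\top\gamma-\gamma_0\mathbf 1$ and minimize over $\gamma_0\in\mathbb R$ as well. Consider the following four settings. "Gaussian" means independent $N(0,\sigma^2)$ errors that are independent of the weights. "Unknown" means any errors allowed by Assumption 5.3.

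| Setting | Weights | Errors | Exponent $\beta$ |
|---|---|---|---|
| I | sparse, otherwise unrestricted | Gaussian or unknown | $1/2$ |
| II | Assumption 5.2, signed | Gaussian or unknown | $1+\alpha/2$ |
| III | Assumption 5.2, convex | Gaussian | $1+\alpha/2$ |
| IV | Assumption 5.2, convex | unknown | $1$ |

**Theorem 3 (Minimax Rate).** *Fix $k\ge2$, $L\ge4$, $\kappa$, $\sigma>0$ and $\alpha$. Take any sequence of donor data satisfying Assumption 5.1 and $\|x\|_\infty\le1$, with $m\to\infty$ and $\ell/T\to0$. Let $\mathcal P$ be the class of laws satisfying Assumptions 3.1, 3.2, 5.3 and one of the settings above. Eventually,*
$$\inf_{\widetilde\delta}\sup_{\mathbb P\in\mathcal P}\mathbb P\Big\{|\widetilde\delta-\delta|\ge c\,R\big(T^{-\beta}\ell^{-2\lceil\alpha\rceil-8}\big)\Big\}\ge c,$$
*where the infimum is over all estimators. Conversely, some estimator has error $O_p\{R((\ell/T)^\beta)\}$ uniformly over $\mathcal P$.*

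Suppose the sup-norm distance from $x$ to the row space of $X$, enlarged by $\mathbf 1$ for convex weights, is bounded away from zero. This is typical when $n\ge2T$ and the donors receive new idiosyncratic shocks. The minimax error is then $m^{-1/2}+T^{-\beta}$, up to logarithms. Root-$m$ estimation is thus possible up to about $m=T$ in Setting I, $m=T^{\alpha+2}$ in Settings II and III, and $m=T^2$ in Setting IV.

## 6 Discussion

With many treated units, the ATT can be estimated as accurately as if every unit's donors were known, although many of those donors cannot be detected. What governs the required length of the panel is the smoothness of the weight distribution at zero.

Several limitations remain. Theorems 1 and 2 allow $k$ to grow, but optimality is proved only for fixed $k$ and up to logarithms. The thresholds use conservative constants, and we have not studied data-driven tuning or numerical performance. The model also assumes exact sparsity and, for inference, errors with mean zero given the observed donors. Measurement error in the donors would bias the oracle itself and would need a separate correction.

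---

# SUPPLEMENTARY MATERIAL

## A Proofs

Put $M=2\sqrt k\|x\|_\infty$. For $|A|\le k$, $v\in\mathbb R^A$ and $S\subseteq A$, we use two further pieces of notation.

- $b_S(v)$ is the least squares coefficient vector of $X_Av$ on $X_S$.
- $G_\tau(S;v)$ is the output of Step 2 with response $X_Av$, initial set $S$ and threshold $\tau$.

The lemmas are stated and proved in Section A.5.

### A.1 Proof of Theorem 1

Condition on $\mathcal F$, fix a unit, and drop its index.

*The initial set.* The Lasso error $\Delta$ satisfies the basic inequality
$$\|X\Delta\|^2/T\le3\lambda_0\|\Delta_A\|_1-\lambda_0\|\Delta_{A^c}\|_1 .$$
Hence $\|\Delta\|_1\le4\sqrt k\|\Delta\|$, and Assumption 5.1 gives
$$\|\Delta\|\le3\eta,\qquad \|\Delta\|_1\le12\sqrt k\,\eta. \tag{5}$$
The set $S$ retained in Step 1 is therefore contained in $A$, and $|\theta_j|\le6\eta$ on $A\setminus S$.

The oracle coefficient vector is $v=\theta_A+z$, where $z=(X_A^\top X_A)^{-1}X_A^\top\varepsilon$ is fixed given $\mathcal F$ and $\|z\|\le\eta$. Thus $|v_j|\le7\eta$ on $A\setminus S$. Least squares on a subset of $A$ depends on $Y$ only through its projection $X_Av$, so $\widehat\theta(\tau)=G_\tau(S;v)$. By the choice of $\lambda$, Lemma A.2 applies to every $\tau\ge\lambda$.

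*Comparison with deletion from the true support.* For $1\le t\le4D^2$, let $r_t=t\lambda\sqrt{2q}/\kappa$ and $W_t=\{j\in A:|v_j|\le r_t\}$. Then $\|z\|_\infty\le r_t\le r$. Define
$$F_t=x^\top\{G_{t\lambda}(S;v)-v\},\qquad F_t^\circ=x^\top\{G_{t\lambda}(A;v)-v\}.$$
By Lemma A.2, both are at most $Mr_t|W_t|$ in absolute value, and they agree when $|W_t|\le q$. If $q=k$, they always agree. Otherwise $q\ge\alpha$. In that case, (7) below and the inequality $w\le(q+1)\binom w{q+1}$ for $w>q$ give
$$\mathbb E|F_t-F_t^\circ|\le2Mr(2kLr)^{q+1}\le2Mr(8kLr)^{\alpha+1}.$$

*Extrapolation.* Let $H(u)=x^\top\{G_{\kappa/\sqrt{2q}}(A;u)-u\}$. Scaling the response and threshold together scales the output, so $F_t^\circ=r_tH(v/r_t)$. Parts (a) and (b) of Lemma A.2 verify the hypotheses of Lemma A.1 for $H$. There is therefore a polynomial $P$ of degree at most $D$, with $P(0)=0$, such that
$$|\mathbb EF_t-P(r_t)|\le CMr(8kLr)^{\alpha+1}\qquad(1\le t\le4D^2).$$
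Since $\widehat Y-\widehat Y^{\rm or}=\sum_dw_dF_{t_d}$ and $r_t$ is proportional to $t$, (1) proves the first bound in (3).

By (7), $\mathbb E|W_t|^2\le2kLr+(2kLr)^2\le1$. Minkowski's inequality and (1) give the second bound in (3). Conditional independence across units then gives (4). $\square$

### A.2 Proof of Corollary 1

By a union bound, the event in Theorem 1 fails with probability at most $2nm\,e^{-2\ell}\to0$.

In case (a), $r\le C\sqrt{\ell/T}\to0$ and $r^{\alpha+2}=o(m^{-1/2})$. In case (b), $q\le k$ and $D\le C\ell$, so $r\le C\sqrt{\ell^5/T}\to0$. Eventually $8kLr\le e^{-1}$, and then $(8kLr)^{\alpha+1}\le1/m$. In both cases the bound (4) is $o(m^{-1/2})$.

The oracle errors $\widehat Y_i^{\rm or}-x^\top\theta_i$ are independent and centered, with variance at most $\sigma^2k/(\kappa^2T)\to0$. Together with (3) and (4), this shows that $Z_i=\widehat Y_i-x^\top\theta_i$ satisfies
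$$\frac1m\sum_iZ_i=o_p(m^{-1/2}),\qquad\frac1m\sum_iZ_i^2=o_p(1). \tag{6}$$
The first claim follows from $\widehat\delta-\delta=\bar\varepsilon-m^{-1}\sum_iZ_i$.

For the second, write $\widehat\delta_i=U_i-Z_i$, where $U_i=Y_{i,T+1}(1)-x^\top\theta_i$ has mean $\mathbb E\delta$. The moment conditions give Lyapunov's central limit theorem for the $U_i$ and consistency of their sample variance. By (6), both carry over to the $\widehat\delta_i$. $\square$

### A.3 Proof of Theorem 2

Let $\lambda_0=4\sigma\sqrt{\ell/T}$ and $\eta=\sqrt k\lambda_0/\kappa^2$, so that $r=8D^2\eta$. Condition on the supports and fix a unit. For $u\in[0,\infty)^A$, consider the problem
$$\min_\Delta\|\varepsilon-X\Delta\|^2\quad\text{subject to}\quad \mathbf 1^\top\Delta=0,\quad\Delta_{A^c}\ge0,\quad\Delta_A\ge-u.$$
Let $g(u,\varepsilon)$ be the smallest value of $x^\top\Delta$ over its minimizers. The total noise at level $t$ has the law of $t\varepsilon$. Hence $x^\top\{\widehat\theta^{\rm SC}(t)-\theta\}$ has the law of
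$$g(\theta_A,t\varepsilon)=t\,g(\theta_A/t,\varepsilon).$$

Put $N=\|X^\top\varepsilon\|_\infty/T$. The first two constraints imply $\|\Delta\|_1\le2\|\Delta_A\|_1\le2\sqrt k\|\Delta\|$. Any such $\Delta$ that does at least as well as zero satisfies $\|X\Delta\|^2/T\le2N\|\Delta\|_1$, and therefore
$$\|\Delta\|\le4\eta N/\lambda_0 .$$
In particular, $|g(u,\varepsilon)|\le4M\eta N/\lambda_0$. This argument does not use the constraints $\Delta_A\ge-u$.

Fix $\varepsilon$ with $N\le\lambda_0/2$, and drop every constraint with $u_j>2\eta$. The relaxed problem has minimizers, all of norm at most $2\eta$. They satisfy the dropped constraints, so the set of minimizers is unchanged. Thus
$$H(u)=g(2\eta u,\varepsilon)/(2\eta)$$
is bounded by $M$ and depends only on which coordinates of $u$ are at most one and on their values. We have $g(\theta_A,t\varepsilon)=sH(\theta_A/s)$ with $s=2\eta t$. Lemma A.1, with $z=0$, and (1) give
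$$\Big|\sum_dw_d\,\mathbb E\{g(\theta_A,t_d\varepsilon)\mid\varepsilon\}\Big|\le CMr(8kLr)^{\alpha+1}.$$

Gaussian tail bounds give $\mathbb EN^2\le C\lambda_0^2$ and $\mathbb P(N>\lambda_0/2)\le2/m^2$. By Cauchy–Schwarz, the remaining values of $\varepsilon$ add at most $CMr/m$ to the bias. The bound on $g$ also gives $\mathbb E(\widehat Y^{\rm SC}-x^\top\theta)^2\le CM^2r^2$.

Independence across units now proves the stated inequality. These bounds also imply (6) under the conditions of Corollary 1, which proves the last claim. $\square$

### A.4 Proof of Theorem 3

**Upper bounds.** We add time weights, in the manner of residual balancing (Athey et al., 2018). Let $(\gamma,\gamma_0)$ attain $R((\ell/T)^\beta)$, with $\gamma_0=0$ in Settings I and II. Put $\tilde x=x-X^\top\gamma-\gamma_0\mathbf 1$. Comparison with $(\gamma,\gamma_0)=0$ shows that $\|\tilde x\|_\infty\le1$.

Compute an imputation $\widetilde Y_i$ with $\tilde x$ in place of $x$, and use $\gamma^\top Y_i+\gamma_0+\widetilde Y_i$. Its error for $x^\top\theta_i$ is
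$$\gamma^\top\varepsilon_i+(\widetilde Y_i-\tilde x^\top\theta_i).$$
The first term averages to $O_p(\|\gamma\|/\sqrt m)$. The second averages to $O_p\{\|\tilde x\|_\infty(\ell/T)^\beta+m^{-1/2}\}$ with the following choices.

- In Setting I, use the Lasso and (5).
- In Setting II, use Theorem 1 and the oracle variance bound in Section A.2.
- In Setting III, use Theorem 2.
- In Setting IV, proceed as in Setting II with order zero, for which the signed assumption requires only bounded densities.

**Lower bounds.** Set all treated potential outcomes to zero, and let the post-treatment errors be Gaussian and independent of everything else.

In Settings III and IV we use weights $e_1+V(e_j-e_1)$, where $e_j$ is a coordinate vector and $j\ne1$. Subtracting donor 1 from all outcomes reduces these to weights $Ve_j$, with columns $X_j-X_1$ and post-treatment values $x_j-x_1$. The version of $R$ without an intercept for these differenced data is at least the convex version for the original data. We may therefore use weights $Ve_j$ in every setting, with $\|X_j\|\le2\sqrt T$ and $\|x\|_\infty\le2$.

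Let $h=\sigma/(2\sqrt T)$, which is eventually below $1/L$. Let $J=\lceil\ell\rceil$, and take $\psi$ and $\Psi$ from Lemma A.4. The integer $b$ in that lemma and a radius $\rho\le h/\Psi$ are specified below. Put $\psi_h(v)=h^{-2}\psi(v/h)$, so that $\int\psi_h=0$ and $\int v\psi_h(v)\,dv=1$.

By the minimax theorem, there is a vector $u$ with
$$\|u\|_1\le\rho,\qquad\|Xu\|\le m^{-1/2},\qquad x^\top u=R(\rho)-m^{-1/2}.$$
If $u=0$, only the last paragraph of Step 3 is needed. Otherwise put $a_j=2\|u\|_1\operatorname{sign}(u_j)$.

*Step 1: two populations.* In both populations, a unit has weight zero with probability $1/2$. Otherwise it draws $j$ with probability $|u_j|/\|u\|_1$ and has weight $Ve_j$. It receives independent $N(0,\sigma^2I)$ noise. In Settings I–III, the density of $V$ given $j$ is $p$ in population 0 and $p+a_j\psi_h$ in population 1.

In Setting I, take $p$ uniform on $[0,h]$, $b=0$ and $\rho=h/(2\Psi)$. Then $|a_j\psi_h|\le p$.

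In Settings II and III, take $p$ uniform on $[-1/L,1/L]$ and $[0,2/L]$, respectively. Let $b=\lceil\alpha\rceil$ and $\rho=L^{1+\alpha}h^{2+\alpha}/(4\Psi)$. Then
$$|a_j\psi_h(v)|\le(L/2)(L|v|)^\alpha,$$
so both densities are valid and satisfy Assumption 5.2. In the convex case, donor 1 has weight at least $1/2>1/L$. Every marginal involving it therefore vanishes on the cube.

In Setting IV, take $p$ uniform on $[0,2/L]$, $b=1$ and $\rho=ch^2/J^8$. Units with $0<V\le1/L$ receive additional noise $\zeta X_j$, where $\zeta$ is independent of $V$ and of the Gaussian noise given $j$. In population 0, $V$ has density $p$ and $\zeta$ is uniform on $[-h,h]$. In population 1, add $(2a_j/L)\psi_h'$ to the density of $\zeta$, and add $a_j\psi_h(\cdot-1/L)$ to the density of $V$.

For small $c$ these are densities, by Lemma A.4. Moreover, $\zeta$ remains centered, because $\int v\psi_h'=-\int\psi_h=0$. The density of $V+\zeta\mathbf 1\{V\le1/L\}$ changes by exactly
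$$a_j\{\psi_h(v)-\psi_h(v-1/L)\}+a_j\psi_h(v-1/L)=a_j\psi_h(v).$$
Given the error and the support, the density of $V$ on $[0,1/L]$ is constant and at most $L$. Thus Assumption 5.2 holds at every order. The error is $\sqrt2\sigma$-sub-Gaussian given the weights, so in this setting we run the construction with $\sigma/\sqrt2$ in place of $\sigma$.

In all four settings, $\rho\ge cT^{-\beta}\ell^{-2\lceil\alpha\rceil-8}$, and the mean of $x^\top\theta$ differs between the populations by $x^\top u$.

*Step 2: the populations are hard to distinguish.* Let $\varphi$ be the $N(0,\sigma^2I)$ density. In every setting, the densities $f_0,f_1$ of $Y_i$ satisfy $f_0\ge\varphi/2$ and
$$f_1(y)-f_0(y)=\sum_j\frac{u_j}h\int_0^1\varphi(y-hwX_j)\psi(w)\,dw.$$
Expand $\varphi(y-hwX_j)/\varphi(y)$ in powers of $w$. The coefficients are Hermite polynomials and are orthogonal in $L^2(\varphi)$. The coefficient of $w^s$ has squared norm $(h\|X_j\|/\sigma)^{2s}/s!\le1/s!$.

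Among the orders $s\le J$, only $s=1$ survives integration against $\psi$. Its sum over $j$ is $y^\top Xu/\sigma^2$. Since $\rho\Psi/h\le1$,
$$\Big\|\frac{f_1-f_0}\varphi\Big\|_{L^2(\varphi)}\le\frac{\|Xu\|}\sigma+\Big(\sum_{s>J}\frac1{s!}\Big)^{1/2}\le\frac C{\sqrt m}.$$
Hence $\chi^2(f_1\|f_0)\le C/m$, and the Kullback–Leibler divergence for the full sample is at most $C$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $c_0=e^{-C}/2$.

*Step 3: conclusion.* The means of $\delta$ under the two populations differ by $x^\top u$, and its standard deviation is at most $C/\sqrt m$ under each. Suppose $x^\top u\ge C_1/\sqrt m$ for a large constant $C_1$. By Chebyshev's inequality, $\delta$ is within $x^\top u/4$ of its mean except with probability at most $c_0/4$. Apply Step 2 to the test that picks the mean nearest to $\widetilde\delta$. Under one of the populations, $|\widetilde\delta-\delta|\ge x^\top u/4$ with probability at least $c_0/4$.

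If instead $x^\top u<C_1/\sqrt m$, then $R(\rho)\le(1+C_1)/\sqrt m$. The Gaussian term $\bar\varepsilon$ in $\delta$ is independent of the data and the weights. It forces an error of at least $c/\sqrt m$ with probability at least $c$. In either case the error is at least $cR(\rho)$ with probability at least $c$. Since $R(c\rho)\ge cR(\rho)$ for $c\le1$, the proof is complete. $\square$

### A.5 Auxiliary Results

**Lemma A.1 (Polynomial Expansion).** *Let $\theta\in\mathbb R^A$, with $|A|\le k$, satisfy the density conditions of Assumption 5.2. Let $z$ be fixed, with $z=0$ in the convex version. Write $W(u)=\{j:|u_j|\le1\}$. Let $H$ be a measurable function on $\mathbb R^A$, or on $[0,\infty)^A$ in the convex version, such that*

*(i) $|H(u)|\le M(1+|W(u)|)$;*

*(ii) when $|W(u)|\le q$, the value $H(u)$ depends only on $W(u)$ and $u_{W(u)}$.*

*Then there is a polynomial $P$ of degree at most $D$, with $P(0)=0$, such that*
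$$\big|s\,\mathbb EH\{(\theta+z)/s\}-P(s)\big|\le4Ms(8kLs)^{\alpha+1}$$
*for all $s>0$ with $\|z\|_\infty\le s\le1/(8kL)$.*

**Proof.** Let $W=W\{(\theta+z)/s\}$. The density bound gives $\mathbb P(B\subseteq W)\le(2Ls)^{|B|}$, and hence
$$\mathbb E\binom{|W|}{b}\le\frac{(2kLs)^b}{b!}\qquad(b\ge1). \tag{7}$$

For $|B|\le q$ and $\|u_B\|_\infty\le1$, let $H[u_B]$ be the value of $H$ when all coordinates outside $B$ equal 2. Define
$$H_B(u_B)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}H[u_{B'}],\qquad H^*(u)=\sum_{B\subseteq W(u),\ |B|\le q}H_B(u_B).$$
By (i), $|H_B|\le M3^{|B|}$. By (ii) and inclusion–exclusion, $H^*(u)=H(u)$ whenever $|W(u)|\le q$.

If $|W(u)|=w>q$, each set in the sum lies in a subset of $W(u)$ of size $q+1$. Therefore
$$|H(u)-H^*(u)|\le2M\sum_{b\le q}3^b\binom wb\le2M\,4^{q+1}\binom w{q+1}.$$
This case can occur only if $q<k$, and then $q\ge\alpha$. By (7), replacing $H$ with $H^*$ changes $s\,\mathbb EH$ by at most $2Ms(8kLs)^{\alpha+1}$.

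Let $I=[-1,1]$ in the signed version and $I=[0,1]$ in the convex version. A change of variables gives
$$s\,\mathbb EH^*\{(\theta+z)/s\}=sH_\emptyset+\sum_{1\le|B|\le q}s^{1+|B|}\int_{I^B}H_B(u)\,p_B(su-z_B)\,du .$$
Replacing each $p_B$ with $Q_B$ produces a polynomial $P(s)$ with no constant term and degree at most $q+\lceil\alpha\rceil\le D$. Since $\|su-z_B\|_\infty\le2s$, the error from this replacement is at most
$$Ms(2Ls)^\alpha\sum_{b\ge1}\binom kb(6Ls)^b\le12Ms(2Ls)^\alpha kLs\le2Ms(8kLs)^{\alpha+1}.\qquad\square$$

**Lemma A.2 (Backward Deletion).** *Let Assumption 5.1 hold, let $|A|\le k$, and let $v\in\mathbb R^A$. Put $s=\tau\sqrt{2q}/\kappa$ and $W=\{j\in A:|v_j|\le s\}$. Let $S\subseteq A$ satisfy $|v_j|\le\tau\{\kappa/(3q)\}^{q+1}$ for all $j\in A\setminus S$. Then:*

*(a) $\|G_\tau(S;v)-v\|\le2s|W|$.*

*(b) If $|W|\le q$, then $G_\tau(A;v)-v$ depends on $v$ only through $W$ and $v_W$.*

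*(c) If $|W|\le q$, then $G_\tau(S;v)=G_\tau(A;v)$.*

**Proof.** (a) The initial residual sum of squares is at most $T\|v_{A\setminus S}\|_1^2$. Each deletion increases it by at most $T\tau^2$. If $F$ is the set of deleted donors, Assumption 5.1 gives
$$\kappa^2\|v_F\|^2\le\kappa^2\|G_\tau(S;v)-v\|^2\le\|v_{A\setminus S}\|_1^2+\tau^2|F|. \tag{8}$$
The left side is at least $\kappa^2s^2|F\setminus W|\ge2\tau^2(|F|-|W|)$. Also $\|v_{A\setminus S}\|_1\le\tau|W|$. Hence $|F|\le|W|^2+2|W|$, and the right side of (8) is at most $4\tau^2|W|^2$. This proves (a).

(b) For $S=A$, the same comparison gives $|F|\le2|W|\le2q$. Then (8) gives $\|v_F\|\le s$, so $F\subseteq W$. The procedure therefore coincides with the one that considers only donors in $W$ for deletion.

Every set $S'$ visited by that procedure contains $A\setminus W$, and $b_{S'}(v)-v$ depends only on $v_{A\setminus S'}$. Thus the fitted coefficients on $W$, all deletion decisions, and the final error depend only on $W$ and $v_W$.

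(c) Let $\omega=3q/\kappa$ and $\tau_0=\tau\omega^{-q-1}$. The $q+1$ intervals $(\tau_0\omega^i,\tau_0\omega^{i+1}]$, for $0\le i\le q$, are disjoint and lie in $(0,s]$. One of them, say $(\nu,\omega\nu]$, contains no $|v_j|$. Put $B=\{j\in A:|v_j|\le\nu\}$. Then $A\setminus S\subseteq B$ and $|B|\le q$.

For any $S'$ with $A\setminus B\subseteq S'\subseteq A$,
$$\|b_{S'}(v)-v\|\le\|v_{A\setminus S'}\|_1/\kappa\le q\nu/\kappa .$$
The fitted coefficients on $S'\cap B$ are thus at most $2q\nu/\kappa\le\tau$ in absolute value. Those on $A\setminus B$ exceed $\omega\nu-q\nu/\kappa=2q\nu/\kappa$. Starting from either $S$ or $A$, the procedure first deletes its donors in $B$ and reaches $A\setminus B$. The two runs agree from then on. $\square$

**Lemma A.3 (Extrapolation Weights).** *The relations in (1) hold.*

**Proof.** The identity is Lagrange interpolation at zero. Let $P$ be the Chebyshev polynomial of degree $D$, transferred to $[1,4D^2]$ so that $P(t_d)=(-1)^d$. Since $w_d$ has sign $(-1)^d$ and $D\ge2$,
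$$\sum_d|w_d|=P(0)=\cosh\Big(D\log\frac{2D+1}{2D-1}\Big)\le\cosh(4/3)<3.\qquad\square$$

**Lemma A.4 (Moment Matching).** *For integers $b\ge0$ and $J\ge1$, there is a function $\psi$ supported on $[0,1]$ such that $\int f\psi=f'(0)$ for every polynomial $f$ of degree at most $J$. It satisfies $|\psi(w)|\le\Psi w^b$ on $[0,1]$, where $\Psi=C_bJ^{2b+4}$. If $b=1$, then $\psi$ is Lipschitz on $\mathbb R$ with constant $CJ^8$.*

**Proof.** Equip the polynomials of degree at most $J$ with the norm $\|f\|_b^2=\int_0^1f(w)^2w^b(1-w)^b\,dw$. Markov's polynomial inequality on $[0,1]$ states that $\|f'\|_\infty\le2J^2\|f\|_\infty$. Hence $|f|\ge\|f\|_\infty/2$ on an interval of length $1/(4J^2)$. That interval has weighted measure at least $c_bJ^{-2b-2}$, so
$$\|f\|_\infty\le C_bJ^{b+1}\|f\|_b .$$
The functional $f\mapsto f'(0)$ therefore has norm at most $C_bJ^{b+3}$. Its Riesz representer $P$ satisfies $\|P\|_\infty\le C_bJ^{2b+4}$.

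Take $\psi(w)=w^b(1-w)^bP(w)$ on $[0,1]$ and zero elsewhere. For $b=1$, this function vanishes at both endpoints, and Markov's inequality bounds its derivative by $CJ^8$. $\square$
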